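\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{remark}{\indent Remark}[section]

\begin{document}

\title{A Short Proof of the Time Headway Bound for Vehicle Platoons under Noisy V2V Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ma, Pagilla and Darbha on time headway selection when the acceleration of the predecessor vehicle is received over a noisy Vehicle-to-Vehicle (V2V) link. The setting is theirs: the averaged model of a homogeneous predecessor-follower platoon with positive control gains and an uncertain first-order actuation lag, with string stability understood in the frequency domain. One completed square shows that, whenever the acceleration gain is admissible and the headway meets their bound, an explicit velocity gain yields robust string stability for every positive position gain. A second square gives the optimal acceleration gain. The proof does not rely on the noise-free theorem, and it also covers equality in the bound. As a by-product, we find the infimum of the employable headways for this model when the position gain may be arbitrarily large and the mean noise factor ranges over its whole bounding interval.
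\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicle} platoons that use a Constant Time Headway Policy (CTHP) carry more traffic as the headway is reduced, but too small a headway lets spacing errors grow along the string. For Adaptive Cruise Control (ACC) with an actuation lag of at most $\tau_0$, the classical limit is $2\tau_0$~\cite{swaroop1994,rajamani}. Darbha, Konduri and Pagilla~\cite{darbha} showed that Cooperative Adaptive Cruise Control (CACC), which feeds the acceleration of the predecessor forward with a gain $k_a\in(0,1)$, lowers the limit to $2\tau_0/(1+k_a)$. Later work accounted for packet drops~\cite{vegamoor}, communication delay~\cite{ma-delay} and actuation delay~\cite{ma-actuation}.

Noise in the communicated acceleration was treated by Ma, Pagilla and Darbha~\cite{ma-noise}. After averaging, the noise leaves an effective acceleration gain that is only known to lie in an interval, and a single pair of position and velocity gains $(k_p,k_v)$ must serve the whole interval. Their main result, \cite[Theorem~3.2]{ma-noise}, gives a headway above which such a pair exists and minimizes it over $k_a$. Their proof, the only one we know of, first invokes the noise-free theorem of~\cite{darbha}. It then requires every coefficient of a polynomial in the frequency to be nonnegative, converts these requirements into two regions of the $(k_p,k_v)$ plane, and shows that the regions intersect. The optimal $k_a$ is found by differentiating and locating the roots of a quadratic. The construction with two regions is also used in~\cite{ma-delay,ma-actuation}.

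The contribution of this paper is a proof in which $k_p$ and $k_v$ need not be chosen jointly. We keep one square in the polynomial intact instead of expanding it. The signs of the two remaining terms do not depend on $k_p$. They give a lower and an upper limit on $k_v$, and the headway bound of~\cite{ma-noise} says precisely that these limits are in the right order. The optimal $k_a$ is read off from a second square. The only outside result we use is the Routh--Hurwitz criterion for a cubic. Like the theorem in~\cite{ma-noise}, all our results concern the averaged model with a first-order lag and the frequency-domain notion of string stability.

Two ingredients have precedents. The test frequency that shows the effective acceleration gain to be less than one is taken from the proof of \cite[Theorem~3.1(a)]{ma-delay}. Fixing the velocity gain and leaving the position gain free is a feature of the classical ACC law, in which $k_v$ is the reciprocal of the headway; see~\cite{ioannou} and \cite[Ch.~6]{rajamani}. Our choice of gains extends that design to an uncertain acceleration gain.

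Section~\ref{sec:prelim} recalls the vehicle model and the definitions. Section~\ref{sec:main} states and proves the theorem and then examines its sharpness. Section~\ref{sec:example} works through numerical examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
A lead vehicle, indexed by $0$, is followed by $N$ identical vehicles. Follower $i$ has position $x_i$, velocity $v_i$, acceleration $a_i$ and control input $u_i$, which obey
\begin{align}\label{eq:vehicle}
\ddot x_i=a_i,\qquad \tau\dot a_i+a_i=u_i .
\end{align}
All that is known about the parasitic lag is that $\tau\in(0,\tau_0]$.

\begin{definition}
For a standstill distance $d$ and a time headway $h_w>0$, the spacing error of vehicle $i$ is
\[
\delta_i=x_i-x_{i-1}+d+h_wv_i .
\]
\end{definition}

\begin{definition}\label{def:rss}
Suppose that spacing errors pass from each vehicle to the next through $H(s)=\mathcal N(s)/\mathcal D(s)$. We call the platoon robustly string stable if, for all admissible values of the uncertain parameters, (i) $\mathcal D$ is Hurwitz (internal stability) and (ii) $\|H(j\omega)\|_\infty:=\sup_\omega|H(j\omega)|\le1$.
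\end{definition}

By the Routh--Hurwitz criterion, a cubic $c_3s^3+c_2s^2+c_1s+c_0$ with positive coefficients is Hurwitz if and only if $c_2c_1>c_3c_0$.

\section{Main Results}\label{sec:main}
\subsection{Model of Noise}
We adopt the model of~\cite{ma-noise}. Vehicle $i$ receives $w_{i,i-1}(t)a_{i-1}(t)$ in place of $a_{i-1}(t)$. The random factor $w_{i,i-1}(t)$ satisfies
\begin{align}\label{eq:noise}
1-\frac1\rho\le w_{i,i-1}(t)\le1+\frac1\rho ,
\end{align}
where $\rho>1$ measures the signal-to-noise ratio. Its mean $\bar w$ is unknown, constant in time and common to all links. In~\cite{ma-noise} the factor is built from the bits of the channel, but only the bounds~\eqref{eq:noise} are needed here.

\subsection{Inter-vehicular Spacing Error Propagation Equation}
The CTHP control law is
\begin{align}\label{eq:control}
u_i=k_aw_{i,i-1}a_{i-1}-k_v(v_i-v_{i-1})-k_p\delta_i ,
\end{align}
where $k_a,k_v,k_p>0$ throughout. The averaged model~\cite{vegamoor,ma-noise} replaces $k_aw_{i,i-1}$ by the effective gain $\tilde k_a:=k_a\bar w$. By~\eqref{eq:noise},
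\begin{align}\label{eq:interval}
\tilde k_a\in\mathcal I:=[k_-,k_+],\qquad k_\pm:=\Big(1\pm\frac1\rho\Big)k_a>0 .
\end{align}
The spacing errors $\bar\delta_i$ of the averaged model propagate according to
\begin{align}\label{eq:propagation}
\bar\delta_i(s)=\tilde H(s;\tau)\bar\delta_{i-1}(s),\qquad
\tilde H(s;\tau)=\frac{\tilde{\mathcal N}(s)}{\mathcal D(s)},
\end{align}
where, with $\gamma:=k_v+h_wk_p$,
\begin{align*}
\tilde{\mathcal N}(s)&=\tilde k_as^2+k_vs+k_p,\\
\mathcal D(s)&=\tau s^3+s^2+\gamma s+k_p .
\end{align*}
The theorem of~\cite{ma-noise} is a statement about~\eqref{eq:propagation}. From here on, robust string stability means that Definition~\ref{def:rss} holds for all $\tau\in(0,\tau_0]$ and all $\tilde k_a\in\mathcal I$, with the same control gains.

\subsection{Stability Analysis}
The following is \cite[Theorem~3.2]{ma-noise} with two additions: the gains are explicit, and equality is allowed in~\eqref{eq:bound}.

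\begin{theorem}\label{thm:main}
For the platoon~\eqref{eq:propagation} with $\rho>1$ and positive control gains:
\begin{enumerate}[(a)]
\item If $\|\tilde H(j\omega;\tau)\|_\infty\le1$ for all $\tau\in(0,\tau_0]$, then $\tilde k_a\in(0,1)$.
\item Suppose that
\begin{gather}
0<k_a<\frac1{1+\frac1\rho},\label{eq:ka}\\
h_w\ge h_{w,lb}(k_a):=2\tau_0\,\frac{1-\big(1-\frac1\rho\big)k_a}{1-\big(1+\frac1\rho\big)^2k_a^2}.\label{eq:bound}
\end{gather}
Then there exist $k_p,k_v>0$ that make the platoon robustly string stable. Indeed, one may take any $k_p>0$ and any $k_v$ in the nonempty interval
\begin{align}\label{eq:kv}
\frac{1-k_-}{h_w}\le k_v\le\frac{1-k_+^2}{2\tau_0}.
\end{align}
\item On the range~\eqref{eq:ka}, the unique minimizer and the minimum of $h_{w,lb}$ are
\begin{align}
k_a^*&=\frac{1-\frac1{\sqrt\rho}}{1+\frac1{\sqrt\rho}}\cdot\frac1{1+\frac1\rho},\label{eq:kastar}\\
h_{w,lb}^*&=\tau_0\,\frac{\big(1+\frac1{\sqrt\rho}\big)^2}{1+\frac1\rho}.\label{eq:hstar}
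\end{align}
For $k_a=k_a^*$ and any $h_w\ge h_{w,lb}^*$, there exist $k_p,k_v>0$ that make the platoon robustly string stable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $y:=h_wk_p-\tau\omega^2$, so that
\begin{align*}
\tilde{\mathcal N}(j\omega)&=k_p-\tilde k_a\omega^2+j\omega k_v,\\
\mathcal D(j\omega)&=k_p-\omega^2+j\omega(k_v+y).
\end{align*}

(a) We have $\tilde k_a>0$ by~\eqref{eq:interval}. Take $\omega^2>\max\{k_p,\gamma/\tau_0\}$ and $\tau=\gamma/\omega^2\in(0,\tau_0)$, which makes $k_v+y=0$. If $\tilde k_a\ge1$, then, since $\omega k_v\ne0$,
\[
|\tilde{\mathcal N}(j\omega)|>\tilde k_a\omega^2-k_p\ge\omega^2-k_p=|\mathcal D(j\omega)|>0,
\]
contrary to the hypothesis.

(b) Conditions~\eqref{eq:ka} and~\eqref{eq:bound} read $0<k_+<1$ and $h_w\ge2\tau_0(1-k_-)/(1-k_+^2)$. Thus~\eqref{eq:kv} is a nonempty interval of positive numbers. Since $k_-<k_+$, they also give $h_w>2\tau_0/(1+k_+)>\tau_0$. Hence $\gamma>\tau k_p$, and $\mathcal D$ is Hurwitz. Next, $|\mathcal D(j\omega)|^2-|\tilde{\mathcal N}(j\omega)|^2=\omega^2Q$, where
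\[
Q:=y^2+2k_vy+(1-\tilde k_a^2)\omega^2-2k_p(1-\tilde k_a).
\]
Substituting for $y$ in the linear term only, we obtain
\begin{align}\label{eq:key}
Q=y^2&+\omega^2\big(1-\tilde k_a^2-2\tau k_v\big)\nonumber\\
&+2k_p\big(h_wk_v-1+\tilde k_a\big).
\end{align}
For $\tau\le\tau_0$ and $\tilde k_a\in\mathcal I$, the first bracket is nonnegative by the right inequality in~\eqref{eq:kv}, and the second by the left one. Therefore $Q\ge0$, and $|\tilde H(j\omega;\tau)|\le1$ for all $\omega$.

(c) Let $r:=1/\sqrt\rho\in(0,1)$ and write $k_+=(1-q)/(1+q)$. This parametrizes the range~\eqref{eq:ka} bijectively by $q\in(0,1)$. Since $k_-=k_+(1-r^2)/(1+r^2)$,
\[
1-k_-=\frac{2(q+r^2)}{(1+q)(1+r^2)},\qquad 1-k_+^2=\frac{4q}{(1+q)^2},
\]
and so
\begin{align*}
h_{w,lb}&=\frac{\tau_0}{1+r^2}\cdot\frac{(q+r^2)(1+q)}{q}\\
&=\frac{\tau_0}{1+r^2}\left[(1+r)^2+\frac{(q-r)^2}{q}\right].
\end{align*}
The minimum is attained exactly at $q=r$, which gives~\eqref{eq:kastar} and~\eqref{eq:hstar}. The gains are supplied by~(b).
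\end{IEEEproof}

\begin{remark}\label{rem:compare}
Expanding $y^2$ in~\eqref{eq:key} adds $-2\tau h_wk_p$ to the coefficient of $\omega^2$ and $h_w^2k_p^2$ to the constant term. This is what couples the gains in~\cite{ma-noise}. If $\alpha\le\beta$ are the endpoints of~\eqref{eq:kv}, the region constructed there is
\[
k_v+\tfrac12h_wk_p\ge\alpha,\qquad k_v+h_wk_p\le\beta .
\]
It admits some velocity gains below $\alpha$, but it forces $k_p\le2(\beta-\alpha)/h_w$. In particular, it contains no positive $k_p$ when $h_w=h_{w,lb}(k_a)$.
\end{remark}

\begin{remark}
The proof of (b) does not use the noise-free result, but recovers it. With $k_-=k_+=k_a\in(0,1)$, identity~\eqref{eq:key} shows that $k_v=(1-k_a^2)/(2\tau_0)$ and any $k_p>0$ work whenever $h_w\ge2\tau_0/(1+k_a)$. This is the sufficiency part of \cite[Theorem~1]{darbha}.
\end{remark}

\subsection{Sharpness of the Bound}
The proof of Theorem~\ref{thm:main} is complete. We add a further consequence of~\eqref{eq:key}: the bound $h_{w,lb}$ is exact for designs that leave $k_p$ free, and it can be lowered by taking $k_p$ large. The necessary condition in (b) below is that of \cite[Theorem~1]{darbha} at the gain $k_-$.

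\begin{theorem}\label{thm:sharp}
For the platoon~\eqref{eq:propagation}, fix $h_w,k_v>0$ and $k_a$ satisfying~\eqref{eq:ka}.
\begin{enumerate}[(a)]
\item The platoon is robustly string stable for every $k_p>0$ if and only if~\eqref{eq:kv} holds. In particular, this requires $h_w\ge h_{w,lb}(k_a)$.
\item If $h_w>2\tau_0/(1+k_-)$, the platoon is robustly string stable for all sufficiently large $k_p$. If $h_w<2\tau_0/(1+k_-)$, it is not robustly string stable for any $k_p>0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Sufficiency is Theorem~\ref{thm:main}(b). Conversely, suppose that $Q\ge0$ for all $\omega,k_p>0$. In~\eqref{eq:key}, let $k_p\to0$, divide by $\omega^2$ and let $\omega\to0$. This shows that the first bracket is nonnegative. Letting instead $\omega\to0$, dividing by $k_p$ and letting $k_p\to0$ shows the same for the second. Taking $\tau=\tau_0$ and $\tilde k_a=k_\pm$ gives~\eqref{eq:kv}.

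(b) For $\tilde k_a\in\mathcal I$, define
\[
c:=\frac{1-\tilde k_a^2}{2\tau_0}-k_v,\quad
\mu:=(1-\tilde k_a)\Big(\frac{(1+\tilde k_a)h_w}{\tau_0}-2\Big).
\]
The first bracket in~\eqref{eq:key} is at least $2\tau c$, and $\tau\omega^2=h_wk_p-y$. Hence
\begin{align}\label{eq:large}
Q\ge(y-c)^2-c^2+\mu k_p ,
\end{align}
with equality when $\tau=\tau_0$. If $h_w>2\tau_0/(1+k_-)$, then $\mu>0$ on the compact interval $\mathcal I$, so $Q\ge0$ whenever $k_p\ge\max_{\mathcal I}c^2/\mu$. Moreover $h_w>\tau_0$, so $\mathcal D$ is Hurwitz. If $h_w<2\tau_0/(1+k_-)$, take $\tilde k_a=k_-$, $\tau=\tau_0$ and $\omega^2=h_wk_p/\tau_0$. Then $y=0$ and $Q=\mu k_p<0$.
\end{IEEEproof}

\begin{remark}
As $k_a$ increases to the end of the range~\eqref{eq:ka}, the threshold $2\tau_0/(1+k_-)$ decreases to $\tau_0(1+1/\rho)$, which is smaller than $h_{w,lb}^*$. The position gains used to approach this value may be very large. We make no claim about them under actuator saturation or under dynamics other than~\eqref{eq:vehicle}.
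\end{remark}

\section{Numerical Examples}\label{sec:example}
We evaluate the formulas above for the parameters used in~\cite{ma-noise}, namely $\tau_0=0.5$~s and $\rho=5$.

For $k_a=0.5$, we have $\mathcal I=[0.4,0.6]$ and $h_{w,lb}=0.9375$~s. At $h_w=0.95$~s, the region in Remark~\ref{rem:compare} requires $k_p<0.018$. Theorem~\ref{thm:main} allows every $k_p>0$, provided that $12/19\le k_v\le0.64$. The choice $k_v=0.64$ remains valid at $h_w=0.9375$~s.

The optimal values are $k_a^*\approx0.3183$ and $h_{w,lb}^*\approx0.8727$~s. At these values, the interval~\eqref{eq:kv} reduces to the point
\[
k_v=\frac{2\sqrt\rho}{\tau_0(1+\sqrt\rho)^2}\approx0.8541 ,
\]
and again every $k_p>0$ is allowed.

Finally, take $k_a=0.5$, $k_v=0.74$ and $h_w=0.75$~s, which is below $h_{w,lb}^*$. On $\mathcal I$ we have $|c|\le0.1$ and $\mu\ge0.4\times0.1=0.04$. By~\eqref{eq:large}, and since $h_w>\tau_0$, every $k_p\ge0.25$ gives robust string stability.

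\section{Conclusion}\label{sec:conclusion}
We have proved the time headway theorem of~\cite{ma-noise} for the averaged platoon model by means of one test frequency and two completed squares. The headway bound is the condition for an explicit interval of velocity gains to be nonempty, and each gain in that interval works with every positive position gain. For the same model, we have also shown that large position gains permit any headway above $2\tau_0/(1+(1-1/\rho)k_a)$ when $k_a$ is admissible. Stability along individual realizations of the noise is a separate question, which is not addressed here.

\begin{thebibliography}{9}
\bibitem{swaroop1994}
D.~Swaroop, ``String stability of interconnected systems: An application to platooning in automated highway systems,'' Ph.D. dissertation, University of California, Berkeley, 1994.

\bibitem{rajamani}
R.~Rajamani, \emph{Vehicle Dynamics and Control}, 2nd~ed. New York: Springer, 2012.

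\bibitem{darbha}
S.~Darbha, S.~Konduri, and P.~R. Pagilla, ``Benefits of V2V communication for autonomous and connected vehicles,'' \emph{IEEE Transactions on Intelligent Transportation Systems}, vol.~20, no.~5, pp.~1954--1963, 2019.

\bibitem{vegamoor}
V.~Vegamoor, S.~Rathinam, and S.~Darbha, ``String stability of connected vehicle platoons under lossy V2V communication,'' \emph{IEEE Transactions on Intelligent Transportation Systems}, vol.~23, no.~7, pp.~8834--8845, 2022.

\bibitem{ma-delay}
G.~Ma, P.~R. Pagilla, and S.~Darbha, ``Benefits of V2V communication in connected and autonomous vehicles in the presence of delays in communicated signals,'' arXiv:2404.08879, 2024.

\bibitem{ma-actuation}
G.~Ma, P.~R. Pagilla, and S.~Darbha, ``Parasitic actuation delay limits the minimum employable time headway in connected and autonomous vehicles,'' arXiv:2509.20722, 2025.

\bibitem{ma-noise}
G.~Ma, P.~R. Pagilla, and S.~Darbha, ``Selection of time headway in connected and autonomous vehicle platoons under noisy V2V communication,'' arXiv:2404.08889, 2024.

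\bibitem{ioannou}
P.~A. Ioannou and C.~C. Chien, ``Autonomous intelligent cruise control,'' \emph{IEEE Transactions on Vehicular Technology}, vol.~42, no.~4, pp.~657--672, 1993.
\end{thebibliography}

\end{document}
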